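\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sn}{\operatorname{sn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bom}{\boldsymbol{\omega}}

\begin{document}

\begin{center}
{\bf\large On undetectable departures from sphericity\\
in three-period panel data models}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
John's test for sphericity in a fixed effects panel tolerates both an unknown
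error distribution and a cross-section size $n$ far above the number of periods
$T$, provided that $T\to\infty$. This paper finds how short the panel can be
before every test fails against heteroskedasticity. For independent units with
bounded fourth moments, consistent detection is possible whenever $T\ge4$. For
$T=3$ we construct heteroskedastic populations whose within residuals have, for
every $n$, exactly the distribution produced by i.i.d.\ errors. If the fixed
effects are unrestricted, no test then has limiting worst-case power above its
level. In the model with a divergent number of weak factors, every compactly
supported distribution of factor variances can be hidden in this way. For
uniform errors with unit-specific scales of finite fourth moment, we find all
scale distributions that can be hidden. They come from Jacobi's elliptic
functions, and their largest distance from sphericity in John's sense is $9/8$.
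Finally, hiding remains possible when the null errors have tails of order
$\exp(-c|x|^{4/3})$, and it is impossible with tails of order
$\exp(-c|x|^{1.41})$, whatever the error laws of the independent units.
\end{abstract}

\section{Introduction}

We work with the fixed effects regression
\begin{equation}\label{model}
y_{it}=x_{it}'\beta+\mu_i+\nu_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,
\end{equation}
which has $k$ regressors and one unknown intercept $\mu_i$ for each unit. The
vectors $\nu_t=(\nu_{1t},\dots,\nu_{nt})'$ are i.i.d.\ over time, with mean zero
and covariance matrix $\Sigma_n$. The hypotheses are
\begin{equation}\label{null}
H_0:\ \Sigma_n=\sigma_\nu^2\mathbf I_n\ \text{ for some }\sigma_\nu^2>0,
\qquad H_1:\ H_0\text{ is false},
\end{equation}
and a departure from $H_0$ is measured by John's distance
\[
d(\Sigma_n)=\frac{n\tr\Sigma_n^2}{(\tr\Sigma_n)^2}-1 .
\]
For diagonal $\Sigma_n$, this is the squared coefficient of variation of the
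unit variances.

The test of \citet{john} applies $d$ to the sample covariance matrix.
\citet{lw}, \citet{wy} and \citet{ly} extended it, in turn, to proportional
dimensions, to non-normal data, and to dimensions of larger order than the
sample size. For the residuals of \eqref{model}, the normal case is treated by
\citet{bfk} and \citet{bkw}, while \citet{bkp} handle non-normal errors with the
$U$-statistics of \citet{czz}. \citet{li} studies the residual-based John's test
for general populations. That paper describes the test as dimension-proof,
because one null limit serves for large and ultra-large panels. It reports
consistency against a divergent number of weak factors when $n$ and $T$ are
comparable, and it closes by asking what happens when $n$ is of order $T^2$ or
larger.

We ask how far validity for general populations and consistency can be kept
together as the panel becomes shorter, allowing any test whatsoever. The lower
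bounds of \citet{cm}, \citet{omh} and \citet{hpt} do not answer this. They
concern normal data with $T\to\infty$ and alternatives with
$d(\Sigma_n)=O(1/T)$. The obstruction found here is exact in finite samples and
occurs at a fixed, arbitrarily large distance. It needs both features of the
setting of \citet{li}, the fixed effects and the unknown population. Our results
are as follows.

\begin{enumerate}
\item {\bf With three periods, any spectrum can be hidden.} Take any
idiosyncratic law with a finite eighth moment and any compactly supported
distribution $H$ on $[0,\infty)$. We construct a weak factor model, with factor
variances drawn from $H$, whose within residuals are distributed exactly as
under i.i.d.\ errors (Theorem~\ref{th:factor}). With unrestricted fixed effects,
the limiting worst-case power of every test is at most its level. The same
alternatives are consistently detectable for every $T\ge4$.

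\item {\bf A common error shape does not remove the obstruction.} Suppose that
$\nu_t=\Sigma_n^{1/2}z_t$, where $z_t$ has i.i.d.\ uniform entries and the
diagonal matrix $\Sigma_n^{1/2}$ has i.i.d.\ entries with a finite fourth
moment. For $T=3$ we determine all scale distributions that can be hidden. Up to
a constant factor they form a one-parameter family, whose distances fill the
interval $[0,9/8]$ (Theorem~\ref{th:scale}).

\item {\bf Light tails under the null do remove it.} If the null law satisfies
$Ee^{c|\nu|^\kappa}<\infty$ with $\kappa>\kappa_0\approx1.4095$, it hides no
heterogeneity among independent units (Theorem~\ref{th:light}). This fails for
$\kappa=4/3$ (Theorem~\ref{th:43}). The exponent $4/3$ is the exact boundary for
unit laws whose moment generating functions have no zeros within an angle
$\pi/12$ of the real axis. Without that condition, the range
$4/3<\kappa\le\kappa_0$ is left open.
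\end{enumerate}

The closest classical result is the lemma of \citet{kot}. It implies that the
differences of three i.i.d.\ variables determine their law up to location when
the characteristic function does not vanish. See \citet{klr} for related
characterizations and \citet{hm} for deconvolution in panels. Kotlarski's lemma
compares one law with another, whereas we compare one law with a mixture over
units. Tests for heteroskedasticity that depends on observed covariates, such as
those of \citet{js}, use information that is not assumed here.

Section 2 recalls the residual-based test, treats $T\ge4$, and reduces the case
$T=3$ to a functional equation. Section 3 gives the undetectable alternatives,
Section 4 studies light tails, and Section 5 concludes. The proofs are in the
Appendix.

\section{John's test and the within residuals}

\subsection{The residual-based test}

Let $\tilde\nu_{it}=\nu_{it}-T^{-1}\sum_s\nu_{is}$ be the within errors. The
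within residuals $\hat\nu_{it}$ are what remains of them after projection on the
demeaned regressors. Put $\hat U=d(T^{-1}\sum_t\hat\nu_t\hat\nu_t')$. The null
limit stated by \citet{li} for $n,T\to\infty$ is
\[
T\hat U-n-(\hat\gamma_4+n/T-2)\overset{\mathcal D}{\longrightarrow}N(0,4),
\]
where $\hat\gamma_4$ is the fourth moment of the residuals at unit error
variance. Under the null of that paper, all $\nu_{it}$ are i.i.d.\ from an
unknown law with a finite eighth moment.

Except in Remark~\ref{rem:rot}, our alternatives are cross-sectionally
independent. A lower bound for them holds for every larger class of
alternatives.

\begin{assumption}\label{A1}
The number $k$ is fixed, the regressors are independent of the disturbances, and
$\mu=(\mu_1,\dots,\mu_n)'$ ranges over all of $\R^n$.
\end{assumption}

\begin{assumption}\label{A2}
The $\nu_{it}$ are independent over $i$ and $t$. The law of $\nu_{it}$ may
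depend on $i$ but not on $t$, and it has mean zero and finite variance $v_i$.
\end{assumption}

\subsection{Four or more periods}

If $T\ge4$, split the periods into two groups of sizes $\lfloor T/2\rfloor$ and
$\lceil T/2\rceil$. Let $\hat A_i$ and $\hat A_i^*$ be the unbiased sample
variances of the residuals of unit $i$ in the two groups. Write
$\hat\sigma^2=n^{-1}\sum_i\hat A_i$ and
$\hat V=n^{-1}\sum_i(\hat A_i-\hat\sigma^2)\hat A_i^*$.

\begin{proposition}\label{pr:four}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and that
$\max_iE\nu_{it}^4\le C_0(n^{-1}\sum_iv_i)^2$ for a constant $C_0$. Let
$n\to\infty$, let $T\ge4$ be fixed or vary with $n$, and let
$T\sqrt n\,\delta_n\to\infty$. The test that rejects when
$\hat V>\hat\sigma^4\delta_n/2$ has size tending to zero. Its power tends to one
uniformly over $d(\Sigma_n)\ge\delta_n$.
\end{proposition}

Correlating squared contrasts from disjoint periods is a familiar device; see
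\citet{mp} for its use with earnings data. We record the proposition only to
show that the number three in our lower bounds cannot be raised.

Without fixed effects, two periods would suffice, since $\nu_{i1}^2$ and
$\nu_{i2}^2$ are independent estimates of $v_i$. Two would also suffice for
errors known to be normal, since the pooled kurtosis of $\nu_{i1}-\nu_{i2}$ is
then $3\{1+d(\Sigma_n)\}$.

\subsection{Three periods}

From now on $T=3$. The within errors of a unit lie in the plane
$\mathcal S=\{s\in\R^3:s_1+s_2+s_3=0\}$. If its errors have law $F$ with
characteristic function $\varphi_F$, its within errors have characteristic
function
\[
B_F(s)=\varphi_F(s_1)\varphi_F(s_2)\varphi_F(s_3),\qquad s\in\mathcal S .
\]
Translating $F$ does not change $B_F$.

A \emph{population} is a measurable family of centered laws $F_\omega$, with
variances $v(\omega)$, together with a distribution $\Pi$ of the type $\omega$
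such that $\int v\,d\Pi<\infty$. The units draw their types
$\bom=(\omega_1,\dots,\omega_n)$ independently from $\Pi$, once and for all.
Given $\bom$, Assumption~\ref{A2} holds with laws $F_{\omega_i}$, and
$\Sigma_n=\diag\{v(\omega_i)\}$.

\begin{definition}
A law $G$ \emph{masks} the population if
\begin{equation}\label{mask}
\int B_{F_\omega}(s)\,\Pi(d\omega)=B_G(s)\qquad\text{for all }s\in\mathcal S .
\end{equation}
\end{definition}

Fix $\beta$ and the law of the regressors. A test is any measurable function
$\phi_n(y,x)$ with values in $[0,1]$. Its size under i.i.d.\ errors from $G$ and
its power at the types $\bom$ are
\[
\alpha_n(G)=\sup_{\mu}E_{G,\mu}\phi_n,\qquad
P_n(\bom)=\inf_{\mu}E_{\bom,\mu}\phi_n .
\]

\begin{proposition}\label{pr:dich}
Suppose that Assumption \ref{A1} holds and $T=3$.
\begin{itemize}
\item[(a)] If $G$ masks the population, then for every $n$, every test and every
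measurable set $A$,
\[
\Pi^n(A)\,\inf_{\bom\in A}P_n(\bom)\le\alpha_n(G).
\]
For a test based on the within-transformed data, $\mu$ plays no role and
$\int P_n\,d\Pi^n=\alpha_n(G)$.
\item[(b)] Let $\mathcal G$ be a class of laws closed under translations and
weak limits. There is a sequence of tests with $\alpha_n(G)\to0$ for all
centered $G\in\mathcal G$ of finite variance, such that $P_n(\bom)\to1$ almost
surely for every population that no member of $\mathcal G$ masks.
\end{itemize}
\end{proposition}

Equation \eqref{mask} therefore decides whether a population can be detected.
It is heavily overdetermined, because a function of two variables has to be
matched by choosing a function of one variable.

\begin{remark}
A first solution can be checked by hand. For $|a|\le1$, the density
$\frac12(1+a\operatorname{sign}x)e^{-|x|}$ has variance $2-a^2$ and
characteristic function $(1+\ii as)/(1+s^2)$. On $\mathcal S$, the product
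$\prod_j(1+\ii as_j)$ is an affine function of $(a^2,a^3)$. Let $a=1$ with
probability $5/32$ and $a=-1/3$ otherwise. Then $Ea^2=1/4$ and $Ea^3=1/8$. After
centering, a population with variances $1$ and $17/9$ is thus masked by the law
with $a=1/2$.
\end{remark}

\section{Undetectable alternatives}

\citet{li} describes alternatives in two ways, by a factor model and by the
representation $\nu_t=\Sigma_n^{1/2}z_t$ with i.i.d.\ entries in $z_t$. We treat
them in turn.

\subsection{Weak factors, bounded spectral norm}

Consider the factor model whose loading vectors are the coordinate vectors,
\begin{equation}\label{factor}
\nu_{it}=f_{ti}+\epsilon_{it}.
\end{equation}
The factors are mutually independent and i.i.d.\ over time, and their laws may
differ. The $\epsilon_{it}$ are i.i.d.\ and independent of the factors. Let
$r_n$ be the number of factors that are not identically zero. With bounded
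factor variances and $r_n/n\to\tau\in(0,1)$, this is an instance of the setting
S2 of \citet{li}, a divergent number of weak factors.

\begin{theorem}\label{th:factor}
Suppose that Assumption \ref{A1} holds and $T=3$. Let $H$ be any distribution on
a bounded interval $[0,M]$. Let $\epsilon_{it}$ have any centered law with
variance $\sigma_\epsilon^2>0$ and a finite eighth moment. Then there is a
population of the form \eqref{factor}, with factor variances distributed as $H$
and uniformly bounded eighth moments, that is masked by a centered law $G$ with
a finite eighth moment.

Consequently, for every sequence of tests with $\limsup\alpha_n(G)\le\alpha$,
there is a deterministic sequence of such factor models along which the spectral
distribution of $\Sigma_n-\sigma_\epsilon^2\mathbf I_n$ converges weakly to $H$,
$r_n/n\to H((0,M])$, and
\[
\limsup_{n\to\infty}P_n\le\alpha .
\]
\end{theorem}

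The test needs to hold its level at the single law $G$ only. The idiosyncratic
errors may be normal. For $H=(1-\tau)\delta_0+\tau\delta_h$,
\[
d(\Sigma_n)\longrightarrow
\frac{\tau(1-\tau)h^2}{(\sigma_\epsilon^2+\tau h)^2},
\]
which is as large as we please for small $\tau$ and large $h$.
Theorem~\ref{th:factor} follows from Proposition~\ref{pr:dich}(a) and the next
construction.

\begin{proposition}\label{pr:construct}
Let $v(\omega)$, $0<\omega\le1$, be the quantile function of $H$. Put
$v_0=v(0+)$ and
\[
\bar v(\omega)=\frac1\omega\int_0^\omega v(w)\,dw,\qquad
a(\omega)=\{v(\omega)-\bar v(\omega)\}^{1/2},
\]
\[
\Psi_\omega(s)=-\frac{v_0s^2}2
+\frac14\int_0^\omega\{\cos(2a(w)s)-1\}\frac{dw}w .
\]
Then $\cos(a(\omega)s)\,e^{\Psi_\omega(s)}$ is the characteristic function of a
symmetric law $F_\omega$ with variance $v(\omega)$. If $\omega$ is uniform on
$(0,1]$, this population is masked by the law with characteristic function
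$e^{\Psi_1}$. The moment generating functions of all these laws are bounded
uniformly in $\omega$ on compact sets.
\end{proposition}

The mechanism is that two of any three random signs agree. Up to a constant,
which the fixed effect absorbs, a three-period path of signs is either zero or a
shock in a single period. Such shocks are also what i.i.d.\ infinitely divisible
errors consist of. The barycentre $\bar v$ is used to reach a prescribed $H$, an
idea borrowed from the embedding of \citet{ay}.

\begin{remark}\label{rem:rot}
Demeaning over time commutes with any orthogonal $n\times n$ matrix $O$. Hence
$\nu_t=Of_t+\epsilon_t$ has within errors of the same law as $Og_t+\epsilon_t$,
where the entries of $g_t$ are i.i.d.\ with characteristic function
$e^{\Psi_1}$. The latter model satisfies \eqref{null}, although its units may be
dependent. For tests that hold their level there, the inequality of
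Proposition~\ref{pr:dich}(a) extends, with the same proof, to arbitrary
eigenvectors and so to cross-sectional correlation.
\end{remark}

\subsection{A common error shape, slowly growing spectral norm}

In Theorem~\ref{th:factor} the shape of the error law changes with its variance.
We now require $\nu_{it}=\sigma_iz_{it}$, where the $z_{it}$ are i.i.d.\ uniform
on $[-1,1]$ and the scales $\sigma_i$ are drawn from $\Pi$. Then $d(\Sigma_n)$
converges to $d(\Pi)=\var(\sigma^2)/(E\sigma^2)^2$.

For $0<\eta<1$, let $q\in(0,1)$ be the nome of Jacobi's function
$\sn(\cdot,\eta)$ of modulus $\eta$, and define
\[
\Pi_\eta(\{m\})\ \propto\ \frac{m^3q^m}{1-q^{2m}},\qquad m=1,2,\dots
\]
Let $\Pi_0$ be the point mass at $1$, and let $\Pi_1$ have density
$8\sigma^3/\sinh(\pi\sigma)$ on $(0,\infty)$.

\begin{theorem}\label{th:scale}
Suppose that Assumption \ref{A1} holds, $T=3$, and $\Pi$ is a distribution on
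$(0,\infty)$ with a finite fourth moment. The uniform population with scale
distribution $\Pi$ is masked by some law if and only if $\Pi$ is a rescaling of
$\Pi_\eta$ for some $\eta\in[0,1]$. Moreover,
\begin{equation}\label{deta}
d(\Pi_\eta)=\frac{9\eta^2}{2(1+\eta^2)^2}.
\end{equation}
This has two consequences.
\begin{itemize}
\item[(a)] For each $d\in(0,9/8]$ there is a symmetric law $G$, with all moments
finite, that has the following property. Every sequence of tests with
$\limsup\alpha_n(G)\le\alpha$ has $\limsup P_n\le\alpha$ along some sequence of
uniform models with $d(\Sigma_n)\to d$ and $\|\Sigma_n\|=O(\log^2n)$.
\item[(b)] One sequence of tests has $\alpha_n(G)\to0$ for every centered $G$ of
finite variance, and has $P_n\to1$ almost surely for every $\Pi$ with
$d(\Pi)>9/8$.
\end{itemize}
\end{theorem}

Up to scale, the masking law has characteristic function $\sn(s,\eta)/s$. In the
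extreme case $\eta=1$ this is $\tanh(s)/s$. Uniform errors with scales from
$\Pi_1$ thus have the same within residuals as i.i.d.\ errors with density
$\pi^{-1}\log\coth(\pi|x|/4)$.

For uniform errors, \eqref{mask} turns out to be Jacobi's addition theorem for
elliptic integrals of the second kind. The converse is proved by reducing the
functional equation to a differential equation. This is a standard method, which
\citet{bb} apply to a related equation on the plane $\mathcal S$.

\section{Null populations with light tails}

The masking laws of Section 3 have all moments finite, provided in
Theorem~\ref{th:factor} that the idiosyncratic law does. Stronger moment
assumptions therefore do not help. We now consider the tail condition
\begin{equation}\label{tail}
\int e^{c|x|^\kappa}\,G(dx)<\infty\qquad\text{for some }c>0 .
\end{equation}
The function $\rho\mapsto\{2\cos(\pi/\rho)\}^\rho$ increases from $1$ to $4$ on
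$[3,4]$. Let $\rho_0\approx3.4418$ be the point where it equals $2$, and put
$\kappa_0=\rho_0/(\rho_0-1)\approx1.4095$.

We say that a law satisfies the \emph{sector condition} if its moment generating
function is entire and has no zero with $|\arg(\pm z)|<\pi/12$. Normal, uniform
and symmetric two-point laws satisfy it, and so do their convolutions.

\begin{theorem}\label{th:light}
Let a centered law $G$ satisfy \eqref{tail} and mask a population $(F_\omega)$.
Suppose that either
\begin{itemize}
\item[(a)] $\kappa>\kappa_0$; or
\item[(b)] $\kappa>4/3$, and $F_\omega$ satisfies the sector condition almost
surely.
\end{itemize}
Then $F_\omega=G$ almost surely.
\end{theorem}

Part (a) imposes no common shape, symmetry or smoothness on the $F_\omega$, and
no uniform bound on their variances. To obtain a test, fix $c$, $C$ and
$\kappa>\kappa_0$. Let $\mathcal G$ consist of the laws for which two
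independent copies satisfy $E\exp(c|X-X'|^\kappa)\le C$. This class is closed
under translations and weak limits, and its centered members satisfy
\eqref{tail} by Jensen's inequality. By Proposition~\ref{pr:dich}(b), this null
can be tested consistently from three periods against every heteroskedastic
population.

\begin{theorem}\label{th:43}
There is a population with bounded, non-constant variances that is masked by a
symmetric law $G$ satisfying \eqref{tail} with $\kappa=4/3$. All its laws
$F_\omega$ have smooth symmetric densities and satisfy the sector condition.
\end{theorem}

The exponent in Theorem~\ref{th:light}(b) is therefore the best possible. The
law $G$ in Theorem~\ref{th:43} is a normal scale mixture whose variance is a
constant plus a half-normal variable.

Theorem~\ref{th:light} rests on evaluating \eqref{mask} at complex triples of
the form $(z,\bar z,-2\re z)$, where every term of the mixture is nonnegative.
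The growth estimate that follows uses subharmonic functions, in the tradition of
\citet{lo}.

\section{Conclusion}

In a fixed effects panel with independent units and a general error population,
consistent testing of sphericity against heteroskedasticity requires four
periods, and four are enough under bounded fourth moments. With three periods, a
divergent number of weak factors can be exactly invisible for any compactly
supported spectrum. The same holds for a pure scale alternative with uniform
errors up to the distance $9/8$. These results do not contradict limit theorems
in which $T\to\infty$. They mark the point beyond which such theorems cannot be
extended by any choice of statistic.

Two questions remain. We do not know whether masking can occur for
$4/3<\kappa\le\kappa_0$ without the sector condition. We also do not know
whether it can occur under a common error shape and a bounded spectral norm
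together. Theorem~\ref{th:factor} has only the second property, and the example
of Theorem~\ref{th:scale} has only the first.

\appendix

\section{Preliminary facts}

The letter $C$ denotes constants that may change from line to line, and
$|\cdot|$ is the Euclidean norm. For $s\in\mathcal S$,
\begin{equation}\label{trig}
4\prod_j\cos s_j=1+\sum_j\cos2s_j,\qquad
4\prod_j\sin s_j=-\sum_j\sin2s_j,\qquad
\sum_js_j^4=\tfrac12|s|^4 .
\end{equation}

Let $0<\eta<1$, let $K$ be the complete elliptic integral of the first kind, and
put $c_\eta=\pi/(2K)$. The function $h=\sn(\cdot,\eta)$ is odd, $h'(0)=1$, and
\citep[Sections 22.11, 22.13 and 22.16(ii)]{nist}
\begin{align}
h'^2&=(1-h^2)(1-\eta^2h^2),\label{snode}\\
h(s)&=\frac{2\pi}{\eta K}\sum_{l\ge0}\frac{q^{l+1/2}}{1-q^{2l+1}}
\sin\{(2l+1)c_\eta s\},\label{sn1}\\
h(s)^2&=\frac{4\pi^2}{\eta^2K^2}\sum_{m\ge1}\frac{mq^m}{1-q^{2m}}
\sin^2(mc_\eta s).\label{sn2}
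\end{align}
With $I(s)=\int_0^sh^2$, Jacobi's addition theorem reads
\begin{equation}\label{add}
I(x+y)-I(x)-I(y)=h(x)h(y)h(x+y).
\end{equation}
For $\eta=1$ we have $h=\tanh$, and \eqref{snode} and \eqref{add} are
elementary. The two series are replaced by
\begin{equation}\label{tanh}
\tanh s=\int_0^\infty\frac{\sin(ws)}{\sinh(\pi w/2)}\,dw,\qquad
\tanh^2s=\int_0^\infty\frac{8\sigma\sin^2(\sigma s)}{\sinh(\pi\sigma)}\,d\sigma .
\end{equation}
The first integral is classical, and the second follows by differentiating it.

A characteristic function that is analytic near the origin is analytic in a
strip containing the real line \citep[Theorem 7.1.1]{lukacs}. We also need a
standard property of indicator functions \citep[Lecture 8]{levin}, in the
following form.

\begin{lemma}\label{lem:ind}
Let $U\not\equiv-\infty$ be subharmonic on $\mathbb C$, with $U(rz)=r^\rho U(z)$
for all $r>0$ and some $\rho>1$. Then
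$U(e^{\ii\theta})+U(e^{\ii(\theta+\pi/\rho)})\ge0$ for all $\theta$.
\end{lemma}

\begin{proof}
By rotation it is enough to treat the rays at angles $0$ and $\pi/\rho$. If the
inequality fails, choose real numbers $a>U(1)$ and $b>U(e^{\ii\pi/\rho})$ with
$a+b<0$. By upper semicontinuity, $U(e^{\ii\psi})<b$ for $\psi<\pi/\rho$ close
to $\pi/\rho$. Since $U\le C|z|^\rho$ and $\rho<\pi/\psi$, the
Phragm\'en--Lindel\"of principle in the sector $0<\arg z<\psi$ gives
\[
U(e^{\ii\theta})\le
\frac{a\sin\rho(\psi-\theta)+b\sin\rho\theta}{\sin\rho\psi},
\qquad0<\theta<\psi .
\]
The right side tends to $-\infty$ as $\psi\uparrow\pi/\rho$. Then $U=-\infty$ on
an open set, which is impossible.
\end{proof}

\section{Proofs of Propositions \ref{pr:four} and \ref{pr:dich}}

Condition on the regressors. Let $X_1,\dots,X_{k'}$, $k'\le k$, be an
orthonormal basis of the span of the demeaned regressors in $\R^{n\times T}$.
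Then
\begin{equation}\label{res}
\hat\nu=\tilde\nu-\sum_l\xi_lX_l,\qquad
\xi_l=\langle\nu,X_l\rangle,\qquad E\xi_l^2\le\max_iv_i .
\end{equation}

\subsection*{Proof of Proposition \ref{pr:four}}

By scale invariance, take $n^{-1}\sum_iv_i=1$. Then $\max_iv_i\le C_0^{1/2}$.
Write $d=d(\Sigma_n)$ and $v=(v_1,\dots,v_n)'$, and let $J$ be the $n\times n$
centering matrix, so that $|Jv|^2=nd$.

Let $A=v+\zeta$ and $A^*=v+\zeta^*$ be the vectors of sample variances computed
from the true errors. The $2n$ coordinates of $\zeta$ and $\zeta^*$ are
independent and centered, with variances at most $C/T$. Therefore
\[
\langle JA,A^*\rangle-nd
=\langle Jv,\zeta+\zeta^*\rangle+\langle J\zeta,\zeta^*\rangle
=O_p\bigl(\sqrt{nd/T}+\sqrt n/T\bigr).
\]

Let $X_{li}$ be row $i$ of $X_l$, restricted to the first group of periods and
centered there. Let $\nu_i$ be row $i$ of $\nu$ on that group. By \eqref{res},
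\[
(\lfloor T/2\rfloor-1)(\hat A_i-A_i)
=-2\sum_l\xi_l\langle\nu_i,X_{li}\rangle+\Bigl|\sum_l\xi_lX_{li}\Bigr|^2 .
\]
We have $\xi_l=O_p(1)$, $\sum_i|X_{li}|^2\le1$ and
$E\sum_i\langle\nu_i,X_{li}\rangle^2\le C$. Hence $|\hat A-A|=O_p(1/T)$, and the
same holds for $\hat A^*$. As $|A|$ and $|A^*|$ are $O_p(\sqrt n)$,
\[
\hat V=n^{-1}\langle J\hat A,\hat A^*\rangle
=d+O_p\Bigl(\sqrt{\frac d{nT}}+\frac1{T\sqrt n}\Bigr),\qquad
\hat\sigma^2=1+o_p(1),
\]
uniformly over the class. The error term is $o_p(\delta_n)$ when $d=0$, and it
is $o_p(d)$ when $d\ge\delta_n$. \qed

\subsection*{Proof of Proposition \ref{pr:dich}}

\emph{Part (a).} After averaging over $\bom$, the rows of $\tilde\nu$ are
i.i.d., and by \eqref{mask} they have the same law as under $G$. This proves the
claim for tests based on the within-transformed data.

For a general test we use a diffuse prior, as in the Hunt--Stein theorem. Draw
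$\mu\sim N(0,L^2\mathbf I_n)$ independently of everything else. The data are a
fixed function of $(x,\tilde\nu,\mu+\bar\nu)$, where $\bar\nu$ is the vector of
time averages. In either model, the total variation distance between the laws of
this triple and of $(x,\tilde\nu,\mu)$ is at most $E\min(1,|\bar\nu|/L)$. This
tends to zero as $L\to\infty$ with $n$ fixed. The law of $(x,\tilde\nu,\mu)$ is
the same in the two models, so the two rejection probabilities differ by $o(1)$.
One is at most $\alpha_n(G)$, and the other is at least $\Pi^n(A)\inf_AP_n$.

\emph{Part (b).} Let $\|\cdot\|$ be the $L^2$ norm for the standard normal
measure on $\mathcal S$. Let $\hat B$ be the empirical characteristic function
of the $n$ rows of $\hat\nu$. Reject when
$\inf_{G\in\mathcal G}\|\hat B-B_G\|>n^{-1/4}$.

Replacing $\hat\nu$ by $\tilde\nu$ changes $\hat B(s)$ by at most
$|s|\,|\hat\nu-\tilde\nu|/\sqrt n$. By \eqref{res} and the independence of the
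rows, given $\bom$,
\[
E\Bigl\|\hat B-\frac1n\sum_iB_{F_{\omega_i}}\Bigr\|^2
\le\frac{C(1+k\max_iv_i)}n .
\]
This gives the claim on the size. Under a population, $\max_iv_i=o(n)$ almost
surely, and the average of the $B_{F_{\omega_i}}$ converges almost surely to
$B=\int B_{F_\omega}d\Pi$. It remains to show that
$\inf_{\mathcal G}\|B-B_G\|>0$ when the population is not masked.

Suppose that $\|B_{G_m}-B\|\to0$ with $G_m\in\mathcal G$. The integrals of
$1-B_{G_m}$ over small discs converge to those of $1-B$, so the corresponding
laws on $\mathcal S$ are tight. In particular, the difference of two independent
draws from $G_m$ is tight. Hence the $G_m$ are tight after centering at their
medians. Any limit point $G$ lies in $\mathcal G$ and has $B_G=B$, a
contradiction. \qed

\section{Proof of Theorem \ref{th:factor}}

\subsection*{Proof of Proposition \ref{pr:construct}}

Since $v$ is nondecreasing, $0\le a^2\le M$. The function $\bar v$ is locally
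absolutely continuous, with $\bar v'(\omega)=a(\omega)^2/\omega$ almost
everywhere and $\bar v(0+)=v_0$. Thus
\[
\int_0^\omega a(w)^2\,\frac{dw}w=\bar v(\omega)-v_0<\infty .
\]
It follows that $\Psi_\omega$ is the L\'evy--Khintchine exponent of a symmetric
law with variance $\bar v(\omega)$ and jumps bounded by $2\sqrt M$. Adding an
independent random sign times $a(\omega)$ gives $F_\omega$, whose variance is
$\bar v(\omega)+a(\omega)^2=v(\omega)$. Since $\cosh x-1\le\frac12x^2\cosh x$,
all the moment generating functions at a point $\theta$ are at most
\[
\cosh(\sqrt M\theta)\exp\{\tfrac12M\theta^2\cosh(2\sqrt M\theta)\}.
\]

Fix $s\in\mathcal S$ and put $D(\omega)=\sum_j\Psi_\omega(s_j)\le0$. By the
first identity in \eqref{trig}, for almost every $\omega$,
\[
\prod_j\cos(a(\omega)s_j)
=1+\frac14\sum_j\{\cos(2a(\omega)s_j)-1\}=1+\omega D'(\omega).
\]
Therefore
\[
B_{F_\omega}(s)=\{1+\omega D'(\omega)\}e^{D(\omega)}
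=\frac d{d\omega}\bigl\{\omega e^{D(\omega)}\bigr\}.
\]
The integral over $(0,1]$ equals $e^{D(1)}=\prod_je^{\Psi_1(s_j)}$, which is
\eqref{mask}. \qed

\subsection*{Proof of Theorem \ref{th:factor}}

Let factor $i$ have the law $F_{\omega_i}$ of Proposition~\ref{pr:construct}. It
vanishes exactly when $v(\omega_i)=0$. Adding $\epsilon_{it}$ multiplies both
sides of \eqref{mask} by the same function. So the population is masked by the
law $G$ with characteristic function $e^{\Psi_1}\varphi_\epsilon$, and the
moment bounds follow from the proposition.

Let $A_n$ be the set of type vectors for which the empirical distribution
function of the $v(\omega_i)$ is uniformly within $n^{-1/4}$ of that of $H$. The
Dvoretzky--Kiefer--Wolfowitz inequality gives $\Pi^n(A_n)\to1$. By
Proposition~\ref{pr:dich}(a), there are $\bom_n\in A_n$ with
$P_n(\bom_n)\le\alpha_n(G)+o(1)$. They have the stated properties. \qed

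\section{Proof of Theorem \ref{th:scale}}

Let $B$ be the left side of \eqref{mask}, and put
\[
Q(s)=E\,\frac{\sin^2(\sigma s)}{\sigma^2},\qquad
I(s)=\int_0^sQ
=E\Bigl\{\frac s{2\sigma^2}-\frac{\sin(2\sigma s)}{4\sigma^3}\Bigr\}.
\]
The second identity in \eqref{trig} gives
\begin{equation}\label{unif}
s_1s_2s_3\,B(s)=E\prod_j\frac{\sin(\sigma s_j)}\sigma=\sum_jI(s_j),
\qquad s\in\mathcal S .
\end{equation}

\emph{Sufficiency.} The case $\eta=0$ is trivial. For $0<\eta\le1$, let
$h=\sn(\cdot,\eta)$. The coefficients in \eqref{sn1} and \eqref{tanh} are
positive and decay exponentially, and $h'(0)=1$. Hence $h(s)/s$ is the
characteristic function of a mixture $G$ of centered uniform laws, and $G$ has
all moments finite.

Let $\sigma/c_\eta\sim\Pi_\eta$ if $\eta<1$, and let $\sigma\sim\Pi_1$ if
$\eta=1$. By \eqref{sn2} and \eqref{tanh}, $Q$ is proportional to $h^2$. Both
behave like $s^2$ at the origin, so $Q=h^2$. As $I$ and $h$ are odd, \eqref{add}
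says that $\sum_jI(s_j)=\prod_jh(s_j)$ on $\mathcal S$. By \eqref{unif} and
continuity, $B=B_G$.

\emph{Necessity.} Suppose that $B=B_G$. Evaluating at $(s,-s,0)$ gives
$|\varphi_G(s)|^2=Q(s)/s^2$. This is a characteristic function with four
continuous derivatives. Put $h(s)=s|\varphi_G(s)|$. Near the origin $h$ is odd
and of class $C^4$, with $h'(0)=1$ and $h^2=Q$. Also $B>0$ near the origin, so
$B(s)=\prod_j|\varphi_G(s_j)|$ there. Thus \eqref{unif} shows that \eqref{add}
holds for small $x$ and $y$.

Differentiate \eqref{add} three times in $y$ at $y=0$, and write $a=h'''(0)$.
The result is $(h^2)''-2=h(3h''+ah)$, that is,
\[
hh''=2h'^2-2-ah^2 .
\]
For small $x>0$, this says that $(h'^2-1-ah^2)/h^4$ has derivative zero. Call
its value $b$. Since $Q=h^2$ is even, in a neighbourhood of the origin
\begin{equation}\label{Qode}
Q'^2=4Q(1+aQ+bQ^2),\qquad Q''=2+4aQ+6bQ^2 .
\end{equation}
By the second equation, $Q$ is analytic near the origin. Now
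$Q''(s)/2=E\cos(2\sigma s)$ is a characteristic function. So $Q$ is analytic on
$\R$, and \eqref{Qode} holds on all of $\R$. Comparing the expansions
\[
Q''=2+4as^2+(\tfrac43a^2+6b)s^4+\cdots
=2-4E\sigma^2\,s^2+\tfrac43E\sigma^4\,s^4+\cdots
\]
yields
\begin{equation}\label{ab}
a=-E\sigma^2,\qquad b=\tfrac29\var(\sigma^2),\qquad d(\Pi)=\frac{9b}{2a^2}.
\end{equation}

Suppose that $4b>a^2$. Then $1+aQ+bQ^2\ge c$ for some $c>0$. By the first
equation in \eqref{Qode}, $Q'$ stays positive for $s>0$ and
$(\sqrt Q)'\ge\sqrt c$. Hence $Q\to\infty$, and the second equation gives
$Q''\to\infty$. This contradicts $|Q''|\le2$.

So $0\le b/a^2\le1/4$, and after rescaling $\sigma$ we have $a=-(1+\eta^2)$ and
$b=\eta^2$ for some $\eta\in[0,1]$. If $\eta=0$, then $\sigma$ is constant.
Otherwise, by \eqref{snode}, $\sn^2(\cdot,\eta)$ solves the second equation in
\eqref{Qode} with the same initial values as $Q$. Thus $Q=\sn^2(\cdot,\eta)$.
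Since $Q''$ determines the law of $\sigma$, $\Pi$ is a rescaling of $\Pi_\eta$.
Formula \eqref{deta} follows from \eqref{snode} and \eqref{ab}.

\emph{Consequences.} The right side of \eqref{deta} increases continuously from
$0$ to $9/8$. For (a), choose $\eta$ with $d(\Pi_\eta)=d$. As $\Pi_\eta$ has
exponential tails, the set where $|d(\Sigma_n)-d|\le n^{-1/4}$ and
$\max_i\sigma_i\le C\log n$ has probability tending to one for large $C$. Apply
Proposition~\ref{pr:dich}(a) to this set. For (b), apply
Proposition~\ref{pr:dich}(b) to the class of all laws. \qed

\section{Proof of Theorem \ref{th:light}}

Here $E$ denotes integration over the type. Let $M$ and $M_\omega$ be the moment
generating functions of $G$ and $F_\omega$. Put $N(z)=M(z)M(-z)$ and
$N_\omega(z)=M_\omega(z)M_\omega(-z)$. All the laws are centered, so $M\ge1$ and
$M_\omega\ge1$ on $\R$. Let $p=\kappa/(\kappa-1)$. By \eqref{tail} and Young's
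inequality, $M$ is entire and
\[
\log N(x)\le C(1+|x|^p),\qquad x\in\R .
\]
We have $p<\rho_0$ in case (a) and $p<4$ in case (b).

Masking means that two laws on $\mathcal S$ coincide, so their Laplace
transforms coincide. In particular $EN_\omega(x)=N(x)<\infty$ for real $x$.
Hence $M_\omega$ is entire almost surely, and
\begin{equation}\label{cmask}
E\prod_jM_\omega(z_j)=\prod_jM(z_j)
\qquad\text{for all complex }z_1+z_2+z_3=0 .
\end{equation}

\emph{Step 1. The ratio $R=M_\omega/M$ is entire.} Write $x=\re z$ and apply
\eqref{cmask} to $(z,\bar z,-2x)$. When $M(z)\ne0$,
\begin{equation}\label{key}
E\bigl\{|R(z)|^2R(-2x)\bigr\}=1 .
\end{equation}
Since $R(-2x)\ge1/M(-2x)$, it follows that $E|R(z)|^2\le M(-2x)$. Let $z$ tend
to a zero of $M$. By Fatou's lemma, $R$ almost surely has no pole there. There
are only countably many zeros, so $R$ is entire almost surely. By Fatou's lemma
again, the left side of \eqref{key} is at most one for every $z$.

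Put $W(z)=R(z)R(-z)=N_\omega(z)/N(z)$. The Cauchy--Schwarz inequality and this
bound at $z$ and $-z$ give
\begin{equation}\label{cs}
E\bigl\{|W(z)|\,W(2x)^{1/2}\bigr\}\le1 .
\end{equation}

\emph{Step 2. A subharmonic function.} Let $u(z)=E\log|W(z)|$. If $N$ has no
zero on the circle $|z|=r$, the maximum principle gives
$\sup_{|z|\le r}|W|\le C_rN_\omega(r)$, which is integrable. So $u$ is
subharmonic, by Fatou's lemma and Tonelli's theorem. Also $u(\bar z)=u(z)$.

On the real axis $W\ge1/N$ and $EW=1$. Jensen's inequality, applied there and in
\eqref{cs}, yields
\begin{equation}\label{uineq}
-\log N(x)\le u(x)\le0,\qquad u(z)\le-\tfrac12u(2\re z).
\end{equation}

Next we bound $u$ near the origin. The even functions $N$ and $N_\omega$ have
nonnegative Taylor coefficients and equal $1$ at the origin. Thus
\[
|W(x)-1|\le x^2\{N_\omega(1)+N(1)\},\qquad|x|\le1 .
\]
Since $N_\omega$ is a moment generating function,
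$EN_\omega(1)^2\le EN_\omega(2)<\infty$. Moreover $w-1-\log w\le C(w-1)^2$ for
$w\ge1/N(1)$. Hence, for $|x|\le1$,
\[
-u(x)=E\{W(x)-1-\log W(x)\}\le Cx^4 .
\]
Together with \eqref{uineq}, this shows that
\begin{equation}\label{ubound}
0\le-u(x)\le C\min(|x|^4,|x|^p),\qquad u(z)\le C\min(|z|^4,|z|^p).
\end{equation}

\emph{Step 3. Averaging over dilations.} Choose $\rho$ with
$\max(p,3)<\rho<4$, and with $\rho<\rho_0$ in case (a). Define
\[
U(z)=\int_0^\infty u(rz)\,r^{-\rho-1}\,dr .
\]
By \eqref{ubound}, the integrand has an integrable upper bound, locally
uniformly in $z$, and $-\infty<U(1)\le0$. So $U$ satisfies the conditions of
Lemma~\ref{lem:ind}. From \eqref{uineq},
\begin{equation}\label{Uup}
U(e^{\ii\theta})\le-\tfrac12(2\cos\theta)^\rho\,U(1),
\qquad0\le\theta<\pi/2 .
\end{equation}

In case (a), the lemma with $\theta=0$ and \eqref{Uup} give
\[
0\le U(1)+U(e^{\ii\pi/\rho})
\le\bigl[1-\tfrac12\{2\cos(\pi/\rho)\}^\rho\bigr]U(1).
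\]
The bracket is positive because $\rho<\rho_0$. Hence $U(1)=0$.

In case (b), $W$ has no zeros in the sector $|\arg z|<\pi/12$. The mean value
equality there passes from $\log|W|$ to $u$ and then to $U$, by Tonelli's
theorem. So $U$ is harmonic in the sector. Being homogeneous and invariant under
conjugation, it satisfies $U(e^{\ii\theta})=U(1)\cos\rho\theta$ for
$|\theta|<\pi/12$. Apply the lemma with $\theta=\pi/3-\pi/\rho\in(0,\pi/12)$ and
use \eqref{Uup} at $\pi/3$:
\[
0\le U(1)\cos(\rho\pi/3-\pi)+U(e^{\ii\pi/3})
\le\bigl[-\cos(\rho\pi/3)-\tfrac12\bigr]U(1).
\]
The bracket is positive because $3<\rho<4$. Again $U(1)=0$.

\emph{Step 4. Conclusion.} Since $U(1)=0$, we have $u(x)=0$ for almost every
$x>0$. For each such $x$, equality in Jensen's inequality forces $W(x)=1$ almost
surely. Countably many such points with a finite accumulation point give
$W\equiv1$ almost surely. In particular $R$ has no zeros.

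On $\R$ we now have $1\le M_\omega\le N_\omega=N$, so $M_\omega$ has order at
most $p$. The same is true of $M$, and hence of the entire quotient $R$. By
Hadamard's theorem, $\log R$ is a real polynomial of degree at most three. It is
odd because $W\equiv1$, and it has no linear term because both laws are
centered. Thus $R(z)=e^{\xi z^3}$ for a real random variable $\xi$. For real
$z=x$, \eqref{key} becomes $Ee^{-6\xi x^3}=1$ for all $x$. Therefore $\xi=0$ and
$F_\omega=G$ almost surely. \qed

\section{Proof of Theorem \ref{th:43}}

Define
\[
M_0(z)=\frac1{\sqrt\pi}\int_0^\infty e^{wz^2-w^2/4}\,dw .
\]
This is the moment generating function of a normal scale mixture with a
half-normal variance. The same integral over the whole line equals $2e^{z^4}$.
It follows that
\begin{equation}\label{M0}
|M_0(z)|\le2\exp\{(\re z^2)_+^2\}\ \text{ for all }z,\qquad
|M_0(z)-2e^{z^4}|\le1\ \text{ if }\re z^2\ge0 .
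\end{equation}
When $|\arg(\pm z)|\le\pi/8$ we have $|e^{z^4}|\ge1$, so $M_0(z)\ne0$ there.

\begin{lemma}\label{lem:pos}
There is $\tau_0>0$ such that, for $0\le\tau\le\tau_0$,
$L_\tau(z)=e^{z^2/2-\tau z^4}M_0(z)$ is the moment generating function of a
smooth symmetric probability density.
\end{lemma}

\begin{proof}
Let $0\le\tau\le1/30$ and $z=t+\ii y$. Then
$\re z^4=t^4-6t^2y^2+y^4\ge-8t^4$. By \eqref{M0},
$|L_\tau(t+\ii y)|\le Ce^{-y^2/2}$ locally uniformly in $t$. By Cauchy's
theorem,
\[
g_\tau(x)=\frac1{2\pi}\int_\R L_\tau(t+\ii y)\,e^{-(t+\ii y)x}\,dy
\]
does not depend on $t$. The function $g_\tau$ is real, even and smooth, and it
decays faster than every exponential. Its two-sided Laplace transform is
$L_\tau$, so it integrates to one. It remains to prove that it is positive.

Let $P(z)=z^2/2+(1-\tau)z^4$. For $x>0$ choose $t>0$ with $P'(t)=x$. Then
$t\to\infty$ as $x\to\infty$, uniformly in $\tau$. By \eqref{M0},
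\begin{align*}
|L_\tau(z)-2e^{P(z)}|&\le\exp\{(t^2-y^2)/2+8\tau t^4\}
&&\text{if }|y|\le t/2,\\
|L_\tau(z)|&\le2\exp\{(t^2-y^2)/2+(8\tau+\tfrac9{16})t^4\}
&&\text{if }|y|>t/2 .
\end{align*}
Since $9\tau-7/16<-1/8$, we obtain
\[
\pi e^{tx-P(t)}g_\tau(x)
=\int_{|y|\le t/2}e^{P(t+\ii y)-P(t)-\ii yP'(t)}\,dy+O(e^{-t^4/8}).
\]
The exponent in the integral is $-y^2/2+(1-\tau)(-6t^2y^2-4\ii ty^3+y^4)$. After
the substitution $y=w/t$, it equals $-6(1-\tau)w^2+o(1)$ for each fixed $w$, and
its real part is at most $-5w^2$. By dominated convergence, the integral is
\[
t^{-1}\Bigl\{\sqrt{\frac{\pi}{6(1-\tau)}}+o(1)\Bigr\},
\]
uniformly in $\tau$. Hence there is $x_0$ such that $g_\tau(x)>0$ for all
$|x|\ge x_0$ and $\tau\le1/30$.

Finally, $g_0$ is the density of a normal scale mixture, so it is positive on
$[-x_0,x_0]$. The inversion formula with $t=0$ shows that $g_\tau\to g_0$
uniformly as $\tau\to0$. This proves the lemma.
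\end{proof}

Let the type $\omega$ be a path $(b_r)_{r\ge0}$ of standard Brownian motion. Let
$\theta$ be the smaller of $4\tau_0$ and the first time at which $|b_r|=1$. Let
$G$ have moment generating function $M(z)=e^{z^2}M_0(z)$, and define
\[
M_\omega(z)=M(z)\exp\Bigl(\frac{b_\theta z^2}2-\frac{\theta z^4}4\Bigr)
=e^{(1+b_\theta)z^2/2}\,L_{\theta/4}(z).
\]
Since $1+b_\theta\ge0$, Lemma~\ref{lem:pos} shows that $M_\omega$ is the moment
generating function of a law $F_\omega$ with a smooth symmetric density. It has
the same zeros as $M_0$, so the sector condition holds. The variance of
$F_\omega$ is that of $G$ plus $b_\theta$, which is bounded and not constant.
Also $M(x)\le2e^{x^2+x^4}$ for real $x$, so Chernoff's bound gives \eqref{tail}
with $\kappa=4/3$.

For $s\in\mathcal S$ put $w=|s|^2/2$. By the third identity in \eqref{trig},
$\sum_js_j^4=2w^2$. Therefore
\[
B_{F_\omega}(s)=B_G(s)\exp\bigl(-wb_\theta-\tfrac12w^2\theta\bigr).
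\]
The last factor is an exponential martingale evaluated at a bounded stopping
time, so its expectation is one. This is \eqref{mask}. \qed

\end{document}
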